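\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rad}{\mathcal{R}_n}
\newcommand{\Rbar}{\overline{\mathcal{R}}_n}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Rates for Proximal Inference via\\ Maximum Moment Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal inference recovers causal effects under unmeasured confounding from a bridge function, which solves a conditional moment equation. Neural Maximum Moment Restriction (NMMR) fits this function by minimizing a kernel U-statistic or V-statistic. Existing guarantees for general hypothesis classes scale with the supremum of the kernel and do not distinguish the two losses. We prove an oracle inequality for the U-statistic estimator, with leading constant one, whose remainder follows the spectrum of the kernel. It holds for every bounded hypothesis class and involves the class only through its worst-case Rademacher complexity. We also prove a lower bound against all estimators. For the Gaussian kernel, with a density bounded above and below on a cube, the bounds agree up to constants at every sample size, complexity level and bandwidth at most one. Thus the U-statistic estimator is minimax optimal for classes of a given complexity. We find the exact rate of the V-statistic estimator as well, and it is polynomially worse for narrow kernels.
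\end{abstract}

\section{Introduction}

The effect of a treatment $A$ on an outcome $Y$ is usually estimated by adjusting for measured covariates $X$. This fails when some confounders are not recorded. Proximal inference \cite{miao} instead uses two proxies for the missing confounders, $Z$ and $W$, and reduces the problem to solving an integral equation for a bridge function.

Kompa, Bellamy, Kolokotrones, Robins and Beam \cite{kompa} solve this equation by training a neural network on a kernel moment loss. Their two estimators, NMMR-U and NMMR-V, differ in whether the diagonal of the kernel matrix is deleted. Let $\rho\ge n^{-1/2}$ bound the Rademacher complexity of the hypothesis class, and let $M_k$ bound the kernel. The main theorem of \cite{kompa} bounds the squared kernel distance to the bridge function by an approximation error plus a remainder of order $M_k\rho$. A known argument, recalled in Section~\ref{sec:related}, gives $M_k\rho^2$.

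Neither bound is sharp. The squared distance is always at most of order $\mu_1$, the top eigenvalue of the kernel operator. For a Gaussian kernel of bandwidth $b$ in dimension $d$, the ratio $M_k/\mu_1$ is of order $b^{-d}$, so both bounds are vacuous once $b^{-d}\ge\rho^{-2}$. We show that NMMR-U keeps learning until $b^{-d}$ reaches $n\rho^{-2}$, and that no estimator can go further. Our contributions are as follows.
\begin{itemize}
\item We prove an oracle inequality for NMMR-U, in expectation and with high probability, for every bounded kernel and bounded class (Theorem~\ref{thm:upper}). It needs no convexity, closedness, completeness or source condition.
\item We prove a lower bound for all estimators (Theorem~\ref{thm:lower}). For kernels with bounded eigenfunctions and comparable top two eigenvalues, it determines the minimax squared error up to $\sqrt{\log n}$ (Corollary~\ref{cor:match}).
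\item For the Gaussian kernel, which is the one used in \cite{kompa}, we determine the minimax rate and the rates of both estimators with no logarithmic gap (Theorem~\ref{thm:rbf}).
\end{itemize}

\section{Background: Proximal Inference}

Write $S=(A,W,X)$, $T=(A,X,Z)$ and $\Xi=(S,T,Y)$. We observe $n\ge2$ independent copies $\Xi_i$ of $\Xi\sim P$, and primes denote further independent copies. A bridge function is a solution $h^*$ of
\begin{equation}\label{eq:bridge}
\E[Y-h^*(S)\mid T]=0 .
\end{equation}
Under the conditions of \cite{miao}, the mean potential outcome is $\E[Y^a]=\E[h^*(a,W,X)]$. We assume that some $h^*$ exists. It need not be unique or belong to the hypothesis class $\cH$.

\begin{assum}\label{a:bounded}
We have $|Y|\le M$ and $|h|\le M$ for all $h\in\cH$. The kernel $k$ is measurable and positive semidefinite, has a separable reproducing kernel Hilbert space (RKHS), and satisfies $k(t,t)\le M_k$.
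\end{assum}

For measurability, we take $\cH$ to have a countable subset that is dense under pointwise convergence of sequences. Unmarked norms and inner products of functions are those of $L^2(P)$. For vectors, $|\cdot|$ and $|\cdot|_1$ are the $\ell^2$ and $\ell^1$ norms. Constants $c,C>0$ are universal unless stated otherwise.

Define $Ku(t)=\E[k(t,T)u(T)]$ on $L^2(P_T)$. Let $\mu_1\ge\mu_2\ge\dots\ge0$ be the eigenvalues of $K$, and let $e_j=Ke_j/\mu_j$ be orthonormal eigenfunctions for the positive ones. Terms with $\mu_j=0$ are omitted from expansions. Then $\tr K=\sum_j\mu_j\le M_k$ and $\|K\|_{\HS}^2=\sum_j\mu_j^2=\E k(T,T')^2$. The seminorm $\|u\|_K=\langle u,Ku\rangle^{1/2}$ is the RKHS norm of $Ku$, so
\begin{equation}\label{eq:facts}
\|Ku\|\le\sqrt{\mu_1}\,\|u\|_K,\qquad \sup_t|Ku(t)|\le\sqrt{M_k}\,\|u\|_K .
\end{equation}
We measure error by the distance used in \cite{kompa},
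\[
d_k(h,h')=\big\|\E[h(S)-h'(S)\mid T]\big\|_K .
\]
With independent uniform signs $\epsilon_i$, the worst-case Rademacher complexity of $\cH$ is
\[
\Rbar(\cH)=\sup_{s_1,\dots,s_n}\E\sup_{h\in\cH}\Big|\frac1n\sum_{i=1}^n\epsilon_ih(s_i)\Big| .
\]
Throughout, $\rho$ is any number satisfying
\begin{equation}\label{eq:rho}
\rho\ge n^{-1/2},\qquad \Rbar(\cH)\le M\rho .
\end{equation}
The usual complexity bounds for neural networks are of this worst-case type. For example, networks of fixed depth with bounded inputs and bounded Frobenius norms have $\rho=O(n^{-1/2})$ at any width \cite{golowich}.

\section{Related Work}\label{sec:related}

The kernel moment loss comes from Muandet et al.\ \cite{muandet}. Zhang et al.\ \cite{zhang} applied it to instrumental variables and Mastouri et al.\ \cite{mastouri} to proximal inference. For finite-dimensional parameters, Lavergne and Patilea \cite{lavergne} give asymptotic theory that is uniform in the bandwidth, and Li, Lu and Song \cite{li} study estimation and testing with the V-statistic.

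For general classes, the closest results are Theorem~1 of \cite{kompa} and the analysis of unstabilized minimax estimators by Kallus et al.\ \cite{kallus}. The latter proceeds through uniform convergence over products of hypotheses and test functions. When the test functions form an RKHS ball and $h^*\in\cH$, that argument and the contraction inequality give $d_k^2=O_P(M^2M_k\rho^2)$. We regard this rate as known and use it as the benchmark. Dikkala et al.\ \cite{dikkala} obtain fast rates for a stabilized estimator under a closedness condition. Rates in $L^2$ under source or link conditions appear in \cite{bennett,meunier,kim}. Those results concern other estimators and stronger norms, and need assumptions that we do not make.

Deleting the diagonal is the classical jackknife remedy for many-instrument bias in linear models \cite{angrist,chao}. Gogolashvili \cite{gogolashvili} shows that it replaces a trace by a Hilbert--Schmidt norm, optimally, in estimating a single kernel Stein discrepancy. We need such a gain uniformly over an arbitrary class, together with a lower bound for estimating the function itself. General moment inequalities for U-processes \cite{clemencon} leave the expected supremum of a Rademacher chaos to be bounded, and we supply this bound. Our main tool is an inequality for product classes. Its proof starts a chaining argument at a late scale, as in Mendelson \cite{mendelson}. Product inequalities based on covering numbers appear in \cite{simchowitz,vdl}.

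\section{The Method: Neural Maximum Moment Restriction}

The population risk is
\[
R_k(h)=\E\big[(Y-h(S))(Y'-h(S'))k(T,T')\big].
\]
Conditioning on $(T,T')$ and using \eqref{eq:bridge} gives
\begin{equation}\label{eq:trivial}
R_k(h)=d_k^2(h^*,h)\le4M^2\mu_1\qquad(h\in\cH).
\end{equation}
With residuals $r_i(h)=Y_i-h(S_i)$, the two empirical risks are
\[
\hat R_U(h)=\frac1{n(n-1)}\sum_{i\ne j}r_i(h)r_j(h)k(T_i,T_j),\qquad
\hat R_V(h)=\frac1{n^2}\sum_{i,j}r_i(h)r_j(h)k(T_i,T_j).
\]
Let $\Lambda\ge0$ be a penalty and let $\lambda\ge0$. NMMR-U minimizes $\hat R_U+\lambda\Lambda$ over $\cH$, and NMMR-V minimizes $\hat R_V+\lambda\Lambda$. For a penalty on network weights, $\Lambda(h)$ is the infimum over weights that represent $h$. We leave both estimators unchanged. Table~\ref{tab:compare} lists the guarantees.

\begin{table}[h]
\centering
\caption{Order of the bounds on $d_k^2(h^*,\hat h)$ at fixed confidence, for $h^*\in\cH$, $M=1$ and $\lambda=0$.}\label{tab:compare}
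\begin{tabular}{lll}
\toprule
Result & Loss & Bound\\
\midrule
Kompa et al.\ \cite{kompa} & U or V & $M_k\rho$\\
Product-class argument, as in \cite{kallus} & U or V & $M_k\rho^2$\\
Corollary~\ref{cor:V} & V & $\mu_1\rho^2+M_k/n$\\
Theorem~\ref{thm:upper} & U & $\Psi_n(\rho)$, defined in \eqref{eq:Psi}\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimal Rates for NMMR}

For an integer $J\ge0$, let $k_J(t,t')=k(t,t')-\sum_{j\le J}\mu_je_j(t)e_j(t')$. We measure the size of this remainder by
\[
w_J(t)=\E|k_J(t,T)|,\qquad \kappa_J=\sup_t\|k_J(t,\cdot)\|,\qquad
\ell_J=\min\Big\{\|w_J\|,\ \mu_{J+1}+\kappa_J\sqrt{\tfrac{\log n}{n}}\Big\}.
\]
Applying \eqref{eq:facts} to $u\perp e_1,\dots,e_J$ shows that $\kappa_J^2\le\mu_{J+1}M_k$. Our rate is
\begin{equation}\label{eq:Psi}
\Psi_n(\rho)=\mu_1\rho^2+\inf_{J\ge0}\Big\{\frac1n\sum_{j\le J}\mu_j+\rho\,\ell_J\Big\}+\frac{\rho\,\|K\|_{\HS}}{\sqrt n}.
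\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{a:bounded} and \eqref{eq:rho} hold. There is a random variable $\mathcal E\ge0$ with $\E\,\mathcal E\le C\,\Psi_n(\rho)^{1/2}$ such that every $\hat h\in\cH$ that minimizes $\hat R_U+\lambda\Lambda$ to within $\Delta\ge0$ satisfies
\begin{equation}\label{eq:oracle}
d_k(h^*,\hat h)\le\inf_{h\in\cH}\big(d_k^2(h^*,h)+\lambda\Lambda(h)+\Delta\big)^{1/2}+M\mathcal E .
\end{equation}
If $\delta\in(0,1)$ and $q=\log(e/\delta)\le n\rho^2$, then with probability at least $1-\delta$,
\[
\mathcal E^2\le C\Big(\Psi_n(\rho)+\frac{M_k\,q(q+\log n)}{n^2}\Big).
\]
\end{theorem}

The condition on $q$ can always be met by enlarging $\rho$. The estimator does not use $\rho$, $J$ or the spectrum.

Two choices of $J$ give simple bounds. Letting $J\to\infty$ and using $\|K\|_{\HS}^2\le\mu_1\tr K$, we get
\begin{equation}\label{eq:Jinf}
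\Psi_n(\rho)\le2\Big(\mu_1\rho^2+\frac{\tr K}{n}\Big)\le4M_k\rho^2 .
\end{equation}
So the rate is never worse than the benchmark. If $k\ge0$ pointwise, then $\ell_0\le\|K1\|\le\mu_1$. For $\rho\le1$, the choice $J=0$ therefore removes the trace:
\begin{equation}\label{eq:J0}
\Psi_n(\rho)\le2\mu_1\rho+\frac{\rho\,\|K\|_{\HS}}{\sqrt n}.
\end{equation}

\begin{cor}\label{cor:V}
Under the same assumptions, NMMR-V satisfies \eqref{eq:oracle} with $\lambda$ replaced by $\lambda n/(n-1)$ and with $\Delta=4M^2M_k/(n-1)$.
\end{cor}

We turn to lower bounds, for a given kernel and a given law $P_T$. Here $A$ and $X$ are constant, so that $S=W$ and $T=Z$. Let $\cP(\cH)$ be the set of laws with marginal $P_T$ for which $|Y|\le M$ and some $h^*\in\cH$ solves \eqref{eq:bridge}.

\begin{assum}\label{a:system}
There are $B\ge1$ and a finite or infinite sequence of at least two functions $\varphi_j$, with weights $\nu_1\ge\nu_2\ge\dots>0$, such that $\mu_1\le B\nu_2$, $\sup_t|\varphi_j(t)|\le B$, and
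\[
|a|\le\Big\|\sum_ja_j\varphi_j\Big\|\le B|a|,\qquad \|u\|_K^2\ge\sum_j\nu_j\langle u,\varphi_j\rangle^2
\]
for all finitely supported $a$ and all $u\in L^2(P_T)$.
\end{assum}

Sums involving $\nu_j$ or $\varphi_j$ run only over the indices present in the sequence. Put
\begin{equation}\label{eq:Phi}
\Phi_n(\rho)=\mu_1\rho^2+\frac1n\sum_{j\le n\rho}\nu_j+\frac{\rho}{\sqrt n}\Big(\sum_{j\le n/\rho^2}\nu_j^2\Big)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{a:system} holds and $n^{-1/2}\le\rho\le1$. There are a range for $W$ and a finite class $\cH$ on it, bounded by $M$ and satisfying \eqref{eq:rho}, such that
\[
\inf_{\hat h}\sup_{P\in\cP(\cH)}\E\,d_k(h^*,\hat h)\ge c_B\,M\,\Phi_n(\rho)^{1/2}.
\]
The constant $c_B>0$ depends only on $B$. The estimator may use $P_T$ and may return any square-integrable function, inside or outside $\cH$.
\end{theorem}

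Each term of \eqref{eq:Phi} has its own source. The first is the cost of finding which hypothesis responds to $T$ when the shape of the response is known. The second is present already in ordinary regression. The third is the cost of the same search as in the first, when the shape of the response is unknown and spread over many directions.

\begin{cor}\label{cor:match}
Suppose that $\sup_t|e_j(t)|\le B$ for all $j$ and that $0<\mu_1\le B\mu_2$, so that Assumption~\ref{a:system} holds with $(\varphi_j,\nu_j)=(e_j,\mu_j)$. Let Assumption~\ref{a:bounded} and \eqref{eq:rho} hold with $\rho\le1$.
\begin{enumerate}
\item[(i)] If $\sum_{j\le n\rho}\mu_j\ge\frac12\tr K$, then $\Psi_n(\rho)\le4\Phi_n(\rho)$.
\item[(ii)] If $\tr K\le n\mu_1$, then $\Psi_n(\rho)\le C_B\sqrt{\log n}\,\Phi_n(\rho)$.
\item[(iii)] For any spectrum, let $\hat h$ be unpenalized NMMR-U trained with the kernel $k-k_N$, where $N=\lfloor n/\rho^2\rfloor$. Then $(\E\,d_k(h^*,\hat h))^2\le C_BM^2\sqrt{\log n}\,\Phi_n(\rho)$ on $\cP(\cH)$.
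\end{enumerate}
\end{cor}

For a fixed kernel, the condition in (i) holds for all large $n$. The truncation in (iii) requires knowledge of $P_T$. All proofs are in Appendix~\ref{app:proofs}.

Theorem~1 of \cite{kompa} also passes from convergence in $d_k$ to convergence of the conditional means in $L^2(P_T)$. We neither use nor assert that step. It needs more than strict positive definiteness, since $\|e_j\|_K\to0$ while $\|e_j\|=1$. Rates can instead be transferred through $\|u\|^2\le\|u\|_K^2/\mu_J+\|u-\Pi_Ju\|^2$, where $\Pi_J$ projects onto the span of $e_1,\dots,e_J$, whenever the last term is controlled.

\section{The Gaussian Kernel}

Let $T=Z$ have a density $p$ on $[0,1]^d$ with $0<p_0\le p\le p_1$. Let
\[
k(t,t')=\exp\big(-|t-t'|^2/(2b^2)\big),\qquad 0<b\le1,\qquad m=b^{-d}.
\]
The number $m$ plays the role of a number of instruments. Take $M=1$ and $\lambda=0$, and define
\[
\mathfrak R_*=\sup_{\cH}\,\inf_{\hat h}\sup_{P\in\cP(\cH)}\big(\E\,d_k(h^*,\hat h)\big)^2 .
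\]
The outer supremum is over all ranges for $W$ and all finite classes that are bounded by $1$ and satisfy \eqref{eq:rho}. Define $\mathfrak R_U$ and $\mathfrak R_V$ in the same way, with NMMR-U and NMMR-V in place of the infimum.

\begin{theorem}\label{thm:rbf}
For all $n\ge2$, $b\in(0,1]$ and $\rho\in[n^{-1/2},1]$,
\begin{align*}
\mathfrak R_*\asymp\mathfrak R_U&\asymp\frac1m\min\Big\{1,\ \rho^2+\min\Big(\frac mn,\rho\Big)+\rho\sqrt{\frac mn}\Big\},\\
\mathfrak R_V&\asymp\frac1m\min\Big\{1,\ \rho^2+\frac mn\Big\}.
\end{align*}
The implied constants depend only on $d$, $p_0$ and $p_1$. The upper bounds also hold for infinite classes, and for nonconstant $A$ and $X$ when $T$ has density at most $p_1$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Exact order of the risk, relative to the trivial bound $\mu_1\asymp1/m$. On this scale the benchmark of Section~\ref{sec:related} is $\min\{1,m\rho^2\}$.}\label{tab:rbf}
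\begin{tabular}{lccccc}
\toprule
Range of $m$ & $[1,n\rho^2]$ & $[n\rho^2,n\rho]$ & $[n\rho,n]$ & $[n,n/\rho^2]$ & $[n/\rho^2,\infty)$\\
\midrule
Minimax and NMMR-U & $\rho^2$ & $m/n$ & $\rho$ & $\rho\sqrt{m/n}$ & $1$\\
NMMR-V & $\rho^2$ & $m/n$ & $m/n$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rbf} displays the regimes. For example, take $\rho\asymp n^{-1/2}$ and $m=n$. The bound of \cite{kompa} on $d_k^2$ is then of order $n^{-1/2}$. The benchmark is $n^{-1}$, which is also the trivial bound and the true rate of NMMR-V. NMMR-U attains $n^{-3/2}$, and no estimator has a better rate.

\section{Conclusion}

For Gaussian kernels, NMMR-U attains the best rate that can be guaranteed from a bound on Rademacher complexity. NMMR-V attains it only in part of the bandwidth range. The upper bound behind this result holds for every bounded kernel.

The results have several limits. We use worst-case Rademacher complexity, whereas \cite{kompa} uses an average under $P$. The lower bounds concern the hardest class of a given complexity and do not impose completeness, so a particular architecture or a smaller model may allow faster rates. For general spectra a factor $\sqrt{\log n}$ remains. Finally, the optimization error enters through $\Delta$, and we do not bound it for gradient descent.

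\appendix
\section{Proofs}\label{app:proofs}

Let $P_n$ be the empirical measure, and let $\gamma$ denote a standard Gaussian vector. For a class $\cG$, put
\[
\Rad(\cG)=\E\sup_{g\in\cG}\Big|\frac1n\sum_i\epsilon_ig(\Xi_i)\Big|,\qquad \sigma(\cG)=\sup_{g\in\cG}\|g\| .
\]
All suprema below can be restricted to countable subclasses. We freely use symmetrization and the contraction inequality, $\Rad(\phi\circ\cG)\le2\Rad(\cG)$ for $1$-Lipschitz $\phi$ with $\phi(0)=0$ \cite{lt}. We also use the following published results.

\begin{enumerate}
\item[(F1)] \emph{Bernoulli and majorizing measure theorems} \cite{bl,talagrand}. For finite $U\subset\R^n$, let
\[
\gamma_2(U)=\inf\max_{u\in U}\sum_{s\ge0}2^{s/2}\operatorname{dist}(u,U_s),
\]
where the infimum is over $U_s\subset U$ with $\#U_0=1$ and $\#U_s\le2^{2^s}$. Let $V\subset\R^n$ be finite and let $\beta=\E\max_{v\in V}|\sum_i\epsilon_iv_i|$. Each $v\in V$ can be split as $v'+v''$ so that $|v'|_1\le C\beta$ and $\gamma_2(\{v'':v\in V\})\le C\beta$.

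\item[(F2)] \emph{Moment form of Talagrand's inequality} \cite[Proposition 3.1]{glz}. For a class of centered functions of i.i.d.\ variables and $q\ge1$, the supremum $Q=\sup_g|P_ng|$ satisfies
\[
\|Q\|_{L^q}\le C\Big(\E Q+\sigma(\cG)\sqrt{q/n}+\frac qn\big\|\max_i\sup_g|g(\Xi_i)|\big\|_{L^q}\Big).
\]
We also apply this to functions of the pairs $(\epsilon_i,\Xi_i)$.

\item[(F3)] \emph{Pietsch factorization} (see \cite{tropp}). For every real matrix $H$ there is a vector $a$ with $H^\top H\preceq\diag(a_j^2)$ and $|a|\le\sqrt{\pi/2}\,\|H\|_{\infty\to2}$.

\item[(F4)] \emph{Rudelson's lemma} \cite{rudelson}. For $n\ge2$ vectors in a Hilbert space,
\[
\E\Big\|\sum_i\epsilon_iv_i\otimes v_i\Big\|_{\op}\le C\sqrt{\log n}\,\max_i\|v_i\|\,\Big\|\sum_iv_i\otimes v_i\Big\|_{\op}^{1/2}.
\]

\item[(F5)] \emph{Gaussian inequalities.} Let $F$ be $L$-Lipschitz and put $\bar F=F(\gamma)-\E F(\gamma)$. Poincar\'e's inequality gives $\E\bar F^2\le\E|\nabla F(\gamma)|^2$. Gaussian concentration gives $\E e^{s\bar F^2}\le(1-2sL^2)^{-1/2}$ for $0\le2sL^2<1$. The Maurey--Pisier inequality \cite{pisier} gives $\E e^{s\bar F}\le\E\exp(\pi^2s^2|\nabla F(\gamma)|^2/8)$ for all real $s$.
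\end{enumerate}

\subsection{Upper Bounds}

Let $f_h(s,t,y)=(y-h(s))/(2M)$ and $\cF=\{f_h:h\in\cH\}\cup\{1\}$. Every $f\in\cF$ has $|f|\le1$, and $\Rbar(\cF)\le2\rho$ by \eqref{eq:rho}. Put $\tau=7\sqrt n\,\rho\ge7$. The first lemma is the classical reduction of type 2 to vectors of equal norm; see \cite{james}.

\begin{lemma}\label{lem:weights}
For all points $\xi_1,\dots,\xi_n$ and all $a\in\R^n$,
\[
\E\sup_{f\in\cF}\Big|\sum_i\epsilon_ia_if(\xi_i)\Big|\le\tau|a|.
\]
The same holds with $\gamma_i$ in place of $\epsilon_i$.
\end{lemma}

\begin{proof}
Normalize so that $|a|^2=n$, and put $n_i=\lceil a_i^2\rceil$. Then $\sum_in_i\le2n$. Let the $\zeta_i$ be independent sums of $n_i$ signs. Since $\E\zeta_i^4\le3n_i^2$, H\"older's inequality gives $\E|\zeta_i|\ge|a_i|/\sqrt3$. By the contraction principle for coefficients and Jensen's inequality, the left side is at most $\sqrt3\,\E\sup_f|\sum_i\zeta_if(\xi_i)|$.

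The last sum is a Rademacher sum over at most $2n$ points. Padding it to $2n$ points cannot decrease the expectation. Splitting it into two halves then bounds the expectation by $4n\rho$, and $4\sqrt3\le7$. For the Gaussian version, condition on $(|\gamma_i|)_i$.
\end{proof}

The next lemma bounds the complexity of the product class $\cF\cG$. It involves the $L^2$ radius of $\cG$ where contraction would give the supremum norm.

\begin{lemma}\label{lem:product}
For every class $\cG\subset L^2(P)$, we have $\Rad(\cF\cG)\le C\big(\rho\,\sigma(\cG)+\Rad(\cG)\big)$.
\end{lemma}

\begin{proof}
By monotone convergence we may take $\cG$ finite. Write $\sigma=\sigma(\cG)$ and $r=\Rad(\cG)$. We may assume $\sigma>0$, and then $r>0$.

First fix the sample, and define the random seminorm $N(u)=\sup_f|\sum_i\epsilon_iu_if(\Xi_i)|$ on $\R^n$. Clearly $N(u)\le|u|_1$. Lemma~\ref{lem:weights} and the bounded differences inequality give
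\[
\Pr{}_\epsilon\big(N(u)>(\tau+x)|u|\big)\le e^{-x^2/2}.
\]
Let $U$ be finite, let $(U_s)$ be admissible in the definition of $\gamma_2(U)$, and let $s_0$ be the least integer with $2^{s_0/2}\ge\tau$. The set $U_s\cup(U_{s+1}-U_s)$ has at most $2^{4\cdot2^s}$ elements. For $x\ge4$, outside an event of probability at most
\[
\sum_{s\ge s_0}2^{4\cdot2^s}e^{-x^22^s/2}\le2e^{-x^2/4},
\]
each of its elements $v$ satisfies $N(v)\le(1+x)2^{s/2}|v|$, for every $s\ge s_0$. Telescope each $u\in U$ along its nearest points in $U_{s_0},U_{s_0+1},\dots$, and integrate over $x$. This yields
\begin{equation}\label{eq:chain}
\E_\epsilon\max_{u\in U}N(u)\le C\Big(\tau\max_{u\in U}|u|+\gamma_2(U)\Big).
\end{equation}

Next let $\phi$ clip its argument to $[-\theta,\theta]$, where $\theta=\sigma^2/r$. We have $P|g-\phi(g)|\le\sigma^2/\theta=r$ and $P\phi(g)^2\le\sigma^2$. The map $x\mapsto|x-\phi(x)|$ is $1$-Lipschitz and $\phi^2$ is $2\theta$-Lipschitz. Symmetrization and contraction therefore give
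\begin{equation}\label{eq:clip}
\E\max_gP_n|g-\phi(g)|\le5r,\qquad \E\max_gP_n\phi(g)^2\le9\sigma^2 .
\end{equation}

Finally, apply (F1) to the vectors $v=(g(\Xi_i))_{i\le n}$, $g\in\cG$. The resulting $\beta$ depends on the sample and has mean $nr$. Put $u=\phi(v'')$, coordinatewise, and let $U$ be the set of these vectors. Since $\phi$ is a contraction, $\gamma_2(U)\le C\beta$. Also $|\phi(v_i)-u_i|\le\min(|v_i'|,2\theta)$, so
\[
|v-u|_1\le nP_n|g-\phi(g)|+C\beta,\qquad |u|^2\le2nP_n\phi(g)^2+C\theta\beta .
\]
Now use $N(v)\le|v-u|_1+N(u)$ with \eqref{eq:chain} and \eqref{eq:clip}. We obtain $n\Rad(\cF\cG)\le C(nr+\tau\sqrt n\,\sigma)$, which is the claim.
\end{proof}

For $f\in\cF$, let $g_f^J(t)=\E[k_J(t,T)f(\Xi)]$ and $g_f=g_f^0$. Put $\cG_J=\{g_f^J:f\in\cF\}$.

\begin{lemma}\label{lem:tail}
For every $J\ge0$, we have $\sigma(\cG_J)\le\ell_J$ and $\Rad(\cG_J)\le C\rho\,\ell_J$.
\end{lemma}

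\begin{proof}
The first claim follows from $|g_f^J|\le w_J$ and $\|g_f^J\|\le\mu_{J+1}$. For the second, we treat the two entries of the minimum in turn.

Given the $T_i$, draw independent points $\tilde\Xi_i$ with densities $|k_J(T_i,\cdot)|/w_J(T_i)$ relative to $P$. The choice is arbitrary when $w_J(T_i)=0$. Put $a_i=w_J(T_i)\operatorname{sign}k_J(T_i,\tilde T_i)$. Then $g_f^J(T_i)$ is the conditional mean of $a_if(\tilde\Xi_i)$. Jensen's inequality and Lemma~\ref{lem:weights} give $\Rad(\cG_J)\le\tau\E|a|/n\le7\rho\|w_J\|$.

For the other entry, let $H_{ij}=k_J(T_i,T_j')$ for $i,j\le n$. By Jensen's inequality,
\[
\Rad(\cG_J)\le\sqrt{\pi/2}\;n^{-2}\,\E\sup_f\Big|\sum_j(H^\top\gamma)_jf(\Xi_j')\Big| .
\]
Fix both samples and take $a$ from (F3). The vector $(a_j\gamma_j)_j$ is distributed as $H^\top\gamma$ plus an independent centered Gaussian vector. Jensen's inequality and Lemma~\ref{lem:weights} therefore give
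\[
\Rad(\cG_J)\le C\tau n^{-2}\,\E\|H\|_{\infty\to2}.
\]
Put $v_i=k_J(T_i,\cdot)$ and $\Sigma=\sum_iv_i\otimes v_i$. By duality,
\[
\|H\|_{\infty\to2}=\sup_{|\theta|\le1}\sum_j\Big|\sum_i\theta_iv_i(T_j')\Big| .
\]
Given the $T_i$, each summand has mean at most $\|\Sigma\|_{\op}^{1/2}$. Symmetrization and contraction give
\[
\E\|H\|_{\infty\to2}\le n\,\E\|\Sigma\|_{\op}^{1/2}+4\,\E|H\epsilon|\le n\,\E\|\Sigma\|_{\op}^{1/2}+4n\kappa_J .
\]
Since $\|\E\Sigma\|_{\op}=n\mu_{J+1}^2$, symmetrization and (F4) show that $x=\E\|\Sigma\|_{\op}$ satisfies $x\le n\mu_{J+1}^2+C\kappa_J\sqrt{x\log n}$. Hence $\sqrt x\le\sqrt n\,\mu_{J+1}+C\kappa_J\sqrt{\log n}$. Substituting gives $\Rad(\cG_J)\le C\rho\big(\mu_{J+1}+\kappa_J\sqrt{(\log n)/n}\big)$.
\end{proof}

Let $H_f(\xi,\xi')=f(\xi)k(t,t')f(\xi')$. Write $R(f)$ for its mean and $\hat R(f)$ for its U-statistic. Hoeffding's decomposition is
\begin{equation}\label{eq:hoeffding}
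\hat R(f)-R(f)=2(P_n-P)(fg_f)+\frac1{n(n-1)}\sum_{i\ne j}\bar H_f(\Xi_i,\Xi_j),
\end{equation}
where $\bar H_f$ is $H_f$ centered in each argument. Let $D$ be the supremum over $\cF$ of the absolute value of the last term. For $q\ge1$, put $\eta_q=M_kq(q+\log n)/n^2$.

\begin{lemma}\label{lem:degenerate}
Let $\Psi^0=\mu_1\rho^2+\rho\|K\|_{\HS}/\sqrt n$. Then $\E D\le C\Psi^0$, and $\|D\|_{L^q}\le C(\Psi^0+\eta_q)$ for $1\le q\le n\rho^2$.
\end{lemma}

\begin{proof}
Define
\[
G_f(t)=\frac1n\sum_j\epsilon_j'f(\Xi_j')k(t,T_j'),\qquad
Q=\sup_{f,f'\in\cF}\Big|\frac1n\sum_i\epsilon_if(\Xi_i)G_{f'}(T_i)\Big| .
\]
We begin with the standard decoupling. For a uniformly random set $I\subset\{1,\dots,n\}$, the sum over $i\ne j$ equals $4\E_I\sum_{i\in I,j\notin I}$. For fixed $I$, replacing $\Xi_j$ by $\Xi_j'$ for $j\notin I$ preserves the law of this partial sum. By degeneracy, the result is a conditional expectation of $\sum_{i,j}\bar H_f(\Xi_i,\Xi_j')$. Jensen's inequality and one symmetrization in each sample give $\|D\|_{L^q}\le32\|Q\|_{L^q}$ for all $q\ge1$.

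Let $\sigma'=\sup_f\|G_f\|$ and $a(t)=n^{-1}\sum_i\epsilon_ik(T_i,t)$, and put
\[
Q_0=\sup_f\Big|\frac1n\sum_i\epsilon_iG_f(T_i)\Big|=\sup_f\Big|\frac1n\sum_j\epsilon_j'f(\Xi_j')a(T_j')\Big| .
\]
Apply Lemma~\ref{lem:product} given the primed variables, and Lemma~\ref{lem:weights} given the unprimed ones. This gives
\begin{equation}\label{eq:cond}
\E[Q\mid\Xi',\epsilon']\le C\big(\rho\sigma'+\E[Q_0\mid\Xi',\epsilon']\big),\qquad
\E[Q_0\mid\Xi,\epsilon]\le7\rho\|a\| .
\end{equation}
The function $a$ has the law of $G_1$, and $1\in\cF$. Thus $\E Q\le C\rho\,\E\sigma'$.

By duality, $\E\sigma'=\Rad(\cF\cG)$ for $\cG=\{Ku:\|u\|\le1\}$. This class has $\sigma(\cG)=\mu_1$ and $\Rad(\cG)=\E\|a\|\le\|K\|_{\HS}/\sqrt n$. A second use of Lemma~\ref{lem:product} gives $\rho\,\E\sigma'\le C\Psi^0$, which proves the first claim.

For the moments, let $G^*=\max_i\sup_f|G_f(T_i)|$. Apply (F2) conditionally to $Q$ and to $Q_0$, with the means in \eqref{eq:cond}. Use $\sqrt{q/n}\le\rho$ and, for $Q_0$, the symmetry between the two samples. We get
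\[
\|Q\|_{L^q}\le C\Big(\rho\|\sigma'\|_{L^q}+\frac qn\|G^*\|_{L^q}\Big).
\]
By (F2) again, $\|\sigma'\|_{L^q}\le C(\E\sigma'+\rho\mu_1+q\kappa_0/n)$. For fixed $t$, Lemma~\ref{lem:weights} gives $\E\sup_f|G_f(t)|\le7\rho\kappa_0$. With $q'=q+\log n$, it follows from (F2) that
\[
\|G^*\|_{L^q}\le n^{1/q'}\sup_t\big\|\sup_f|G_f(t)|\big\|_{L^{q'}}\le C\big(\rho\kappa_0+\kappa_0\sqrt{q'/n}+M_kq'/n\big).
\]
Altogether,
\[
\|Q\|_{L^q}\le C\Big(\Psi^0+\frac{\rho\kappa_0q}{n}+\frac{\kappa_0q\sqrt{q'}}{n^{3/2}}+\eta_q\Big).
\]
Since $\kappa_0^2\le\mu_1M_k$ and $q\le n\rho^2$, both middle terms are at most $(\mu_1\rho^2\eta_q)^{1/2}\le\Psi^0+\eta_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\mu_1=0$ there is nothing to prove. Otherwise let $r=\Psi_n(\rho)^{1/2}$, and choose $J$ with $n^{-1}\sum_{j\le J}\mu_j+\rho\ell_J\le r^2$. Define
\[
L=\sup_{f\in\cF}\frac{|(P_n-P)(fg_f)|}{\sqrt{R(f)}+r},\qquad
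\mathcal B_J=\Big\{\sum_{j\le J}a_j\sqrt{\mu_j}\,e_j:|a|\le1\Big\}.
\]
Let $u_f=\E[f\mid T]$. Then $g_f=Ku_f$ and $R(f)=\|u_f\|_K^2$, so $g_f-g_f^J\in\sqrt{R(f)}\,\mathcal B_J$. Moreover, $\sigma(\mathcal B_J)\le\sqrt{\mu_1}$ and $\Rad(\mathcal B_J)\le(n^{-1}\sum_{j\le J}\mu_j)^{1/2}\le r$. By Lemmas~\ref{lem:product} and~\ref{lem:tail},
\[
\E L\le2\Rad(\cF\mathcal B_J)+\frac2r\Rad(\cF\cG_J)\le C\Big(\rho\sqrt{\mu_1}+r+\frac{\rho\ell_J}r\Big)\le Cr .
\]
By \eqref{eq:facts}, the functions $fg_f/(\sqrt{R(f)}+r)$ have $L^2$ norm at most $\sqrt{\mu_1}$ and supremum norm at most $\sqrt{M_k}$. So (F2) gives $\|L\|_{L^q}\le C(r+\sqrt{\eta_q})$ for $1\le q\le n\rho^2$.

By \eqref{eq:hoeffding}, for every $f\in\cF$,
\[
|\hat R(f)-R(f)|\le2L\big(\sqrt{R(f)}+r\big)+D .
\]
Fix $h\in\cH$, and put $x=\sqrt{R(f_{\hat h})}$, $y=\sqrt{R(f_h)}$ and $z=(\lambda\Lambda(h)+\Delta)/(4M^2)$. The definition of $\hat h$ gives $\hat R(f_{\hat h})\le\hat R(f_h)+z$. Therefore
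\[
(x-L)^2\le(y+L)^2+z+4Lr+2D,
\]
and so $x\le\sqrt{y^2+z}+3L+r+\sqrt{2D}$. Multiplying by $2M$ proves \eqref{eq:oracle} with $\mathcal E=2(3L+r+\sqrt{2D})$.

The bounds on $L$ and Lemma~\ref{lem:degenerate} give $\E\,\mathcal E\le Cr$ and $\|\mathcal E\|_{L^q}\le C(r+\sqrt{\eta_q})$. Finally, $\Pr(\mathcal E>e\|\mathcal E\|_{L^q})\le e^{-q}\le\delta$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
As in \cite{kompa}, separating the diagonal gives
\[
0\le\frac n{n-1}\hat R_V(h)-\hat R_U(h)\le\frac{4M^2M_k}{n-1}.
\]
Hence NMMR-V minimizes $\hat R_U+\frac n{n-1}\lambda\Lambda$ to within $4M^2M_k/(n-1)$.
\end{proof}

\subsection{Lower Bounds}

By scaling, take $M=1$. An estimator is free to add a constant to its output, so we work with the seminorm $[g]_K=\inf_{a\in\R}\|g-a\|_K$. It satisfies
\begin{equation}\label{eq:quotient}
[g]_K^2=\|g\|_K^2-\langle g,K1\rangle^2/\|1\|_K^2,\qquad\text{with }0/0=0 .
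\end{equation}

The next lemma hides either one or two informative coordinates among many uninformative ones. A second moment calculation, in the manner of Ingster, shows that the cases are hard to tell apart. An estimator that is correct for each single coordinate must then overshoot when both are present.

\begin{lemma}\label{lem:plant}
Let $\rho\ge n^{-1/2}$. Let $g$ be a random function of $t$ with $|g|\le1/3$ and $[g]_K\ge r$ almost surely. Suppose that $\E\exp(3n\langle g,g'\rangle)\le8e^{4n\rho^2}$ for an independent copy $g'$. Then there is a finite class $\cH$, bounded by $1$ and satisfying \eqref{eq:rho}, with
\[
\inf_{\hat h}\sup_{P\in\cP(\cH)}\E\,d_k(h^*,\hat h)\ge r/50 .
\]
\end{lemma}

\begin{proof}
Let $N_0=\lceil800e^{4n\rho^2}\rceil$. Let $W$ take values in $\{\pm1\}^{2N_0}$, and let $\cH$ consist of the coordinate maps. By Massart's lemma, $\Rbar(\cH)\le\sqrt{2\log(4N_0)/n}\le5\rho$. We prove the lower bound $r/10$ for this class. Dividing $Y$ and $\cH$ by $5$ then gives the claim.

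Under the reference law $P_0$, let $T\sim P_T$, and let $Y$ and the $W_l$ be independent uniform signs, independent of $T$. For a set $I$ of one or two coordinates, let $P_{g,I}$ have density
\[
1+g(t)\Big(y+\sum_{l\in I}w_l\Big)
\]
relative to $P_0$. The density is nonnegative, and its $T$-marginal is $P_T$. Under this law, $\E[Y\mid T]=\E[W_l\mid T]=g(T)$ for $l\in I$. Hence $P_{g,I}\in\cP(\cH)$.

For any function $h$, put $\beta_l(h)=\E_0[h(W)W_l]$. Under $P_{g,I}$ we have $\E[h\mid T]=\E_0h+g(T)\sum_{l\in I}\beta_l(h)$. It follows that
\begin{equation}\label{eq:loss}
d_k(h^*,h)\ge r\,\Big|1-\sum_{l\in I}\beta_l(h)\Big| .
\end{equation}

Independently draw $g$, a uniform index $l_1\le N_0$ and a uniform index $l_2>N_0$. Let $\mathbb Q_1$, $\mathbb Q_2$ and $\mathbb Q_{12}$ be the joint laws of the indices and the data when $I$ is $\{l_1\}$, $\{l_2\}$ and $\{l_1,l_2\}$, respectively. Let $p_I$ be the density of the mixture $\E_gP_{g,I}^{\otimes n}$ relative to $P_0^{\otimes n}$. Given $l_1$, the data have density $p_{\{l_1\}}$ under $\mathbb Q_1$ and density $N_0^{-1}\sum_{l>N_0}p_{\{l_1,l\}}$ under $\mathbb Q_{12}$.

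Under $P_0^{\otimes n}$, conditionally on $(T_i,Y_i,W_{i,l_1})_{i\le n}$, the variables $p_{\{l_1,l\}}$ with $l>N_0$ are i.i.d.\ with mean $p_{\{l_1\}}$. Their second moment is
\[
\E_0\,p_{\{l_1,l\}}^2=\E\big(1+3\langle g,g'\rangle\big)^n\le8e^{4n\rho^2}.
\]
So the laws of $(\text{data},l_1)$ under $\mathbb Q_1$ and $\mathbb Q_{12}$ are within $\frac12(8e^{4n\rho^2}/N_0)^{1/2}\le1/20$ in total variation. The same holds for $(\text{data},l_2)$ under $\mathbb Q_2$ and $\mathbb Q_{12}$.

Write $\hat\beta_l=\beta_l(\hat h)$, and consider the events
\[
E_1=\{|1-\hat\beta_{l_1}|\ge\tfrac13\},\quad E_2=\{|1-\hat\beta_{l_2}|\ge\tfrac13\},\quad E_{12}=\{|1-\hat\beta_{l_1}-\hat\beta_{l_2}|\ge\tfrac13\}.
\]
At least one of them always occurs. Hence $\mathbb Q_1(E_1)+\mathbb Q_2(E_2)+\mathbb Q_{12}(E_{12})\ge9/10$. One of the three terms is at least $3/10$, and by \eqref{eq:loss} the corresponding Bayes risk is at least $r/10$.
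\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat the three terms of \eqref{eq:Phi} separately and keep the class that gives the largest bound. Taking $u=\varphi_1$ in Assumption~\ref{a:system} shows that $\nu_1\le\mu_1$.

\medskip\noindent\emph{First term.} Choose a unit vector $a\in\R^2$ such that $g=\rho(a_1\varphi_1+a_2\varphi_2)/(5B)$ is orthogonal to $K1$. Then $|g|\le\rho/3$ and $3n\|g\|^2\le n\rho^2$. The Gram matrix of $\varphi_1,\varphi_2$ dominates the identity, so
\[
[g]_K^2=\|g\|_K^2\ge\frac{\nu_2\rho^2}{25B^2}\ge\frac{\mu_1\rho^2}{25B^3}.
\]
Apply Lemma~\ref{lem:plant} to this nonrandom $g$.

\medskip\noindent\emph{Second term.} We use Assouad's method \cite{tsybakov}. Let $J$ be the number of indices $j\le n\rho$, and put $\bar\nu=\sum_{j\le J}\nu_j$ and $\theta=1/(2B\sqrt n)$. Take $W=T$, and let $\cH$ consist of the functions
\[
h_\alpha=\tfrac12\sin\Big(\theta\sum_{j\le J}\alpha_j\varphi_j\Big),\qquad\alpha\in\{\pm1\}^J .
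\]
By contraction, $\Rbar(\cH)\le\theta JB/\sqrt n\le\rho$. Let $Y\in\{\pm1\}$ have conditional mean $h_\alpha(T)$. Assumption~\ref{a:system} and the Cauchy--Schwarz inequality give
\[
d_k(h_\alpha,\hat h)\ge\bar\nu^{-1/2}\sum_{j\le J}\nu_j\,|\langle\hat h-h_\alpha,\varphi_j\rangle| .
\]

Let $\alpha^+$ and $\alpha^-$ differ only in coordinate $j$, where they equal $+1$ and $-1$. Then
\[
h_{\alpha^+}-h_{\alpha^-}=\cos\Big(\theta\sum_{l\ne j}\alpha_l\varphi_l\Big)\sin(\theta\varphi_j),
\]
which is at most $1/(2\sqrt n)$ in absolute value. Since $|h_\alpha|\le1/2$, the two sample laws have Kullback--Leibler divergence at most $1/3$, and hence total variation at most $1/2$. The average of $\E|\langle\hat h-h_\alpha,\varphi_j\rangle|$ over the pair is therefore at least $\frac14\langle h_{\alpha^+}-h_{\alpha^-},\varphi_j\rangle$.

Averaged over the remaining signs, this inner product equals
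\[
\int\varphi_j\sin(\theta\varphi_j)\prod_{l\ne j}\cos(\theta\varphi_l)\,dP_T\ge\frac{2\theta}\pi\Big(1-\frac J{8n}\Big)\ge\frac\theta2 .
\]
The Bayes risk under uniform $\alpha$ is thus at least $\theta\sqrt{\bar\nu}/8=(16B)^{-1}\sqrt{\bar\nu/n}$.

\medskip\noindent\emph{Third term.} All sums now run over $j\le n/\rho^2$. Let $\omega=(\sum_j\nu_j^2)^{1/2}$. We may assume $\rho\omega/\sqrt n\ge20B\mu_1\rho^2$, since otherwise the first term suffices. Define
\[
\theta_j^2=\frac{\rho\,\nu_j}{B^2\sqrt n\,\omega},\qquad
\Theta\gamma=\sum_j\theta_j\gamma_j\varphi_j,\qquad
u_\gamma=\sin(\Theta\gamma),\qquad
x^2=\frac{\rho\,\omega}{eB^2\sqrt n},
\]
with $\theta_j,x>0$. By Assumption~\ref{a:system}, $\Theta^*\Theta\preceq\Gamma:=B^2\diag(\theta_j^2)$. Write $\beta=\|\Gamma\|_{\op}$. The definitions, the assumed inequality and $n\rho^2\ge1$ give
\begin{equation}\label{eq:params}
\|\Gamma\|_{\HS}^2=\frac{\rho^2}n,\qquad \beta\le\frac1{20Bn},\qquad \mu_1\beta\le\frac{x^2}{100}.
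\end{equation}
There are at most $n/\rho^2$ indices, so Cauchy--Schwarz also gives $v(t):=\sum_j\theta_j^2\varphi_j(t)^2\le1$.

We first show that $[u_\gamma]_K$ is usually of order $x$. Gaussian integration by parts gives
\[
\E[\gamma_j\langle u_\gamma,\varphi_j\rangle]=\theta_j\int e^{-v/2}\varphi_j^2\,dP_T\ge\theta_je^{-1/2}.
\]
Hence $\E\|u_\gamma\|_K^2\ge e^{-1}\sum_j\nu_j\theta_j^2=x^2$. Both $[u_\gamma]_K$ and $\langle u_\gamma,K1\rangle/\|1\|_K$ are $\sqrt{\mu_1\beta}$-Lipschitz in $\gamma$, so by (F5) each has variance at most $x^2/100$. The second is odd in $\gamma$ and so has mean zero. By \eqref{eq:quotient}, $(\E[u_\gamma]_K)^2\ge0.98x^2$. Chebyshev's inequality now shows that the event $\Omega=\{[u_\gamma]_K\ge x/2\}$ has probability at least $1/2$.

Next we bound the exponential moment. Let $F(\zeta)=\int\cos(\sqrt2\,\Theta\zeta)\,dP_T$. The vectors $\zeta=(\gamma-\gamma')/\sqrt2$ and $\zeta'=(\gamma+\gamma')/\sqrt2$ are independent standard Gaussians, and
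\[
\langle u_\gamma,u_{\gamma'}\rangle=\tfrac12\big(F(\zeta)-F(\zeta')\big).
\]
We have $-2\Gamma\preceq\nabla^2F\preceq2\Gamma$. Evaluating this in an eigenbasis of $\nabla^2F$ gives $\|\nabla^2F\|_{\op}\le2\beta$ and $\|\nabla^2F\|_{\HS}\le2\|\Gamma\|_{\HS}$. In particular, $|\nabla F|$ is $2\beta$-Lipschitz. Since $\nabla F$ is odd, Poincar\'e's inequality applied to its coordinates gives $\E|\nabla F(\zeta)|^2\le4\rho^2/n$.

Apply the Maurey--Pisier inequality to $\zeta$ and $\zeta'$, then Jensen's inequality, and then Gaussian concentration for $|\nabla F|$. With \eqref{eq:params}, this gives
\[
\E\exp\Big(\frac n3\langle u_\gamma,u_{\gamma'}\rangle\Big)
\le\E\exp\Big(\frac{n^2}2|\nabla F(\zeta)|^2\Big)
\le\frac{\exp\big(n^2(\E|\nabla F(\zeta)|)^2\big)}{\sqrt{1-8n^2\beta^2}}
\le2e^{4n\rho^2}.
\]

Let $g$ have the law of $u_\gamma/3$ conditioned on $\Omega$. Conditioning both copies multiplies the last bound by at most $4$. So Lemma~\ref{lem:plant} applies with $r=x/6$.
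\end{proof}

\subsection{Matching the Bounds}

\begin{proof}[Proof of Corollary~\ref{cor:match}]
Part (i) follows from \eqref{eq:Jinf}. For the other parts, take $J=\lfloor n\rho\rfloor\ge1$. Then $\rho\mu_{J+1}\le\frac2n\sum_{j\le J}\mu_j$ and $\kappa_J\le B\|K\|_{\HS}$, so
\begin{equation}\label{eq:match}
\Psi_n(\rho)\le C_B\Big(\mu_1\rho^2+\frac1n\sum_{j\le n\rho}\mu_j+\rho\sqrt{\frac{\log n}n}\,\|K\|_{\HS}\Big).
\end{equation}
With $N=\lfloor n/\rho^2\rfloor$, we have $\mu_{N+1}\le(N^{-1}\sum_{j\le N}\mu_j^2)^{1/2}\le\sqrt2\,\Phi_n(\rho)$. If $\tr K\le n\mu_1$, then
\[
\frac\rho{\sqrt n}\Big(\sum_{j>N}\mu_j^2\Big)^{1/2}\le\big(\mu_{N+1}\,\mu_1\rho^2\big)^{1/2}\le2\Phi_n(\rho).
\]
Together with \eqref{eq:match}, this proves (ii). For (iii), apply Theorem~\ref{thm:upper} and \eqref{eq:match} to the kernel $k-k_N$, and use $d_k(h^*,h)\le d_{k-k_N}(h^*,h)+2M\sqrt{\mu_{N+1}}$ for $h\in\cH$.
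\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbf}]
In this proof, constants may depend on $d$, $p_0$ and $p_1$.

\medskip\noindent\emph{Upper bounds.} By Schur's test, $\mu_1\le\sup_t\E k(t,T)\le C/m$. Also $\tr K=M_k=1$, so $\|K\|_{\HS}^2\le C/m$. Combine Theorem~\ref{thm:upper} with \eqref{eq:trivial}, \eqref{eq:Jinf} and \eqref{eq:J0} to get the upper bound on $\mathfrak R_*\le\mathfrak R_U$. Corollary~\ref{cor:V} gives the upper bound on $\mathfrak R_V$.

\medskip\noindent\emph{Lower bound for all estimators.} We verify Assumption~\ref{a:system}. For $z\in\{1,\dots,\lceil1/b\rceil+1\}^d$, let
\[
\varphi_z(t)=C_0\prod_{l=1}^d\frac{\sin t_l}{t_l}\cos(\pi z_lt_l),\qquad C_0=(2^d/p_0)^{1/2}(\sin1)^{-d}.
\]
There are at least $\max(m,2)$ such functions, and they are bounded by $C_0$. On the cube, the products of cosines are orthogonal for Lebesgue measure with squared norm $2^{-d}$, and $(\sin t_l)/t_l\in[\sin1,1]$. Hence $|a|\le\|\sum_za_z\varphi_z\|\le C|a|$.

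Regard the $\varphi_z$ as functions on $\R^d$. Their Fourier transforms are uniformly bounded and are supported on the sets
\[
O_z=\big\{\zeta:\big||\zeta_l|-\pi z_l\big|\le1\text{ for all }l\big\}.
\]
These sets are disjoint, have volume $4^d$, and lie in $\{|\zeta|\le C/b\}$. For $u\in L^2(P_T)$, extend $up$ by zero outside the cube. Plancherel's identity and Cauchy--Schwarz give
\[
\|u\|_K^2=\frac{b^d}{(2\pi)^{d/2}}\int e^{-b^2|\zeta|^2/2}\,|\widehat{up}(\zeta)|^2\,d\zeta
\ge\frac cm\sum_z\int_{O_z}|\widehat{up}|^2
\ge\frac{c'}m\sum_z\langle u,\varphi_z\rangle^2 .
\]
So Assumption~\ref{a:system} holds with all weights equal to $c'/m$ and with $B$ independent of $b$. In particular, $\mu_1\asymp1/m$, and
\[
\Phi_n(\rho)\ge\frac cm\Big(\rho^2+\min\Big(\frac mn,\rho\Big)+\min\Big(\rho\sqrt{\frac mn},1\Big)\Big).
\]
Theorem~\ref{thm:lower} gives the lower bound on $\mathfrak R_*$. It also gives $\mathfrak R_V\ge c\rho^2/m$.

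\medskip\noindent\emph{Lower bound for NMMR-V.} It remains to show that $\mathfrak R_V\ge c\min(1/m,1/n)$. Let $\bar k=\E k(T,T')$. For each $t$ in the cube, the part of the cube within $\ell^\infty$ distance $b$ of $t$ has volume at least $b^d$. Hence $\bar k\ge c/m$.

Let $Y=W$ be uniform on $\{\pm\frac12\}$ and independent of $T$, so that $h^*=0$ is a bridge function. Take $\cH=\{0,h_1\}$, where
\[
h_1(w)=w-\frac\eta2,\qquad \eta^2=\frac1{48(n\bar k+1)} .
\]
This class is bounded by $1$, and $\Rbar(\cH)\le n^{-1/2}\le\rho$.

The variable $4\hat R_V(0)$ is nonnegative, with mean $1/n$ and second moment at most $3/n^2$. By the Paley--Zygmund inequality, it exceeds $1/(2n)$ with probability at least $1/12$. The variable $4\hat R_V(h_1)=\eta^2n^{-2}\sum_{i,j}k(T_i,T_j)$ has mean at most $1/(48n)$. By Markov's inequality, it exceeds $1/(2n)$ with probability at most $1/24$. So NMMR-V returns $h_1$ with probability at least $1/24$. Since
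\[
d_k^2(0,h_1)=\frac{\eta^2\bar k}4\ge c\min\Big(\frac1m,\frac1n\Big),
\]
the proof is complete.
\end{proof}

\end{document}
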